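\documentclass[a4paper,leqno,10pt]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\V}{\mathbb V}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\e}{\varepsilon}

\title[A short proof for the eigenvalue--torsion diagrams]{A short proof of the structure theorems for the eigenvalue--torsion diagrams of convex sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the theorems of Lucardesi and Zucco on the Blaschke--Santal\'o diagrams of the first Dirichlet eigenvalue and the torsional rigidity, for convex sets of volume one and of volume at most one. Two local deformations and a connectedness argument show that each diagram is the region between two continuous graphs. All the topological assertions follow at once, and so does the simple connectedness of the first diagram, which those authors left open. The slopes at the vertex come from domains with an explicit first eigenfunction.
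\end{abstract}

\maketitle

\section{Introduction}

A Blaschke--Santal\'o diagram records the pairs of values that two functionals take on a class of sets. In this note $N\ge2$, a \emph{shape} is a nonempty bounded open convex subset of $\R^N$, and the functionals are the first Dirichlet eigenvalue and the inverse of the torsional rigidity:
\begin{equation}\label{var}
\lambda_1(\Omega)=\min_{u\in H^1_0(\Omega)\setminus\{0\}}\frac{\int_\Omega|\nabla u|^2}{\int_\Omega u^2},
\qquad
T(\Omega)=\max_{u\in H^1_0(\Omega)\setminus\{0\}}\frac{\big(\int_\Omega u\big)^2}{\int_\Omega|\nabla u|^2}.
\end{equation}
The extrema are attained by the first eigenfunction $\varphi_\Omega>0$ and by the torsion function $w_\Omega$, which satisfies $-\Delta w_\Omega=1$ and $T(\Omega)=\int_\Omega w_\Omega$. Lucardesi and Zucco \cite{LZ} studied the diagrams
\begin{align*}
\cD&:=\{(\lambda_1(\Omega),T(\Omega)^{-1}) : \Omega\text{ is a shape},\ |\Omega|=1\},\\
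\cE&:=\{(\lambda_1(\Omega),T(\Omega)^{-1}) : \Omega\text{ is a shape},\ |\Omega|\le1\}.
\end{align*}
The first one is the range of the scale invariant pair
\[
X(\Omega):=|\Omega|^{2/N}\lambda_1(\Omega),\qquad Y(\Omega):=|\Omega|^{(N+2)/N}\,T(\Omega)^{-1}.
\]
Let $\B$ be a ball, call $\V=(x_0,y_0):=(X(\B),Y(\B))$ the \emph{vertex}, and put $q:=(N+2)/2$. The inequalities of Faber--Krahn, Saint-Venant, P\'olya and Kohler-Jobin state, in this order, that
\begin{equation}\label{classical}
X\ge x_0,\qquad Y\ge y_0,\qquad Y\ge X,\qquad Y\le y_0\,(X/x_0)^q,
\end{equation}
with equality in the first or the last only for balls (see \cite{PS,KJ,Bra}). For $x\ge x_0$ let $L^-(x)$ and $L^+(x)$ be the infimum and the supremum of $\{y:(x,y)\in\cD\}$. The minimal and maximal slopes of $\cD$ at the vertex are
\[
\gamma^-:=\liminf_{x\searrow x_0}\frac{L^-(x)-y_0}{x-x_0},\qquad
\gamma^+:=\limsup_{x\searrow x_0}\frac{L^+(x)-y_0}{x-x_0},
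\]
and those of $\cE$ are defined in the same way. We write $j=j_{0,1}$ for the first positive zero of the Bessel function $J_0$.

\begin{theorem}[The diagram $\cD$]\label{thmD}
The functions $L^\pm$ are continuous, and
\begin{equation}\label{region}
\cD=\{(x,y): x\ge x_0,\ L^-(x)\le y\le L^+(x)\}.
\end{equation}
\begin{itemize}
\item[1.] \emph{(Topology).} $\cD$ is closed, arcwise connected and simply connected. Its complement is connected and unbounded.
\item[2.] \emph{(Boundary).} $\partial\cD$ is connected and consists of the graphs of $L^-$ and $L^+$. Both start at $\V$, and $L^\pm(x)\to+\infty$ as $x\to+\infty$.
\item[3.] \emph{(Slopes).} If $N=2$, then
\[
\gamma^+=\frac{16}{j^2},\qquad 0\le\gamma^-\le\frac{32}{j^2(j^2-2)}.
\]
\end{itemize}
\end{theorem}

\begin{theorem}[The diagram $\cE$]\label{thmE}
There is a continuous, strictly increasing function $\widehat L$ such that
\begin{equation}\label{regionE}
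\cE=\{(x,y): x\ge x_0,\ \widehat L(x)\le y\le y_0(x/x_0)^q\}.
\end{equation}
\begin{itemize}
\item[1.] \emph{(Topology).} $\cE$ is closed and simply connected, and its horizontal and vertical sections are intervals.
\item[2.] \emph{(Boundary).} $\partial\cE$ consists of the two graphs in \eqref{regionE}. Their only common point is $\V$, and both functions tend to $+\infty$ as $x\to+\infty$.
\item[3.] \emph{(Volume).} If $\lambda_1(\Omega)=x$ and $T(\Omega)^{-1}=y$, then
\[
|\Omega|\ge\max\big\{(x_0/x)^{N/2},\ (y_0/y)^{N/(N+2)}\big\}.
\]
\item[4.] \emph{(Slopes).} If $N=2$, the extreme slopes of $\cE$ at $\V$ equal $\gamma^-$ and $\gamma^+$.
\end{itemize}
\end{theorem}

These statements contain Theorems 1.1 and 1.2 of \cite{LZ}, with one correction. In the arXiv version of \cite{LZ} the volume bound has $x_0/x$ in place of $(x_0/x)^{N/2}$. This is the same for $N=2$, but for $N\ge3$ it fails on a ball of volume $v<1$, where $x_0/x=v^{2/N}>v$. The continuity of $L^\pm$ and the simple connectedness of $\cD$ are posed as open questions in \cite[Section 5]{LZ}.

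In \cite{LZ} the properties are established one at a time. The global ones use a continuous Steiner flow that runs all the way to the ball, together with the Hersch--Protter, Brunn--Minkowski and reverse P\'olya inequalities. The slopes require a family of penalized functionals, second order shape derivatives under a volume constraint, and two-sided bounds for quotients of Bessel functions.

It is shorter to prove \eqref{region} directly, and this needs none of those tools. On a compact convex class of sets, we show that $X$ has no local minimum except the ball and no local maximum except the flat sets. Its sublevel and superlevel sets are then connected, which excludes holes. The second diagram follows from the first by scaling, and the slopes from a Taylor expansion. Apart from \eqref{classical} and textbook facts, we quote only the classical theorem that
\begin{equation}\label{logc}
\log\varphi_\Omega\ \text{ and }\ \log w_\Omega\ \text{ are concave on every shape }\Omega;
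\end{equation}
see \cite{BL} for $\varphi_\Omega$, and \cite{Ke}, where even $\sqrt{w_\Omega}$ is shown to be concave.

Several ideas come from earlier work. Ftouhi and Lamboley \cite{FL}, working with perimeter, area and $\lambda_1$, derived the continuity of the boundary from the absence of local extrema and used winding numbers to exclude holes; see also \cite{Ft,Fa}. We replace their winding number analysis by the classical argument showing that a convex set is unicoherent. Lemma \ref{down} is a local form of continuous Steiner symmetrization \cite{Bro}, proved by the convexity computation of P\'olya and Szeg\H{o} \cite{PS}. Whether $X$ has local maxima was asked in \cite{Ft}. Since then, Faifman and Polterovich \cite{FP} have shown by probabilistic methods that $\lambda_1$ is log-convex under positive definite linear deformations. Lemma \ref{up} is an elementary substitute for their theorem, based on a several-point maximum principle in the manner of \cite{Ko,Ke,Sa} and on Borell's idea of averaging diffusion coefficients \cite{Bo}. The expansions of Proposition \ref{expansion} go back to Rayleigh and to \cite{PS}. For the diagram without the convexity constraint, see \cite{BP}.

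Section \ref{sec-prel} sets up the class of sets and the deformations. Theorems \ref{thmD} and \ref{thmE} are proved in Sections \ref{sec-D} and \ref{sec-E}. Section \ref{sec-open} records what is not settled here, and the Appendix contains the Taylor expansion.

\section{Preliminaries}\label{sec-prel}

\subsection{A compact convex class}

Identify a nonempty compact convex set $K$ with its support function $h_K\in C(\mathbb S^{N-1})$. Minkowski combinations then become convex combinations, and the Hausdorff distance becomes the uniform distance \cite{Sc}. Let
\[
\cK:=\Big\{K:\ \int_{\mathbb S^{N-1}}h_K(\nu)\,d\nu=|\mathbb S^{N-1}|,\quad \int_{\mathbb S^{N-1}}h_K(\nu)\,\nu\,d\nu=0\Big\}
\]
be the class of sets with mean width $2$ and Steiner point $0$. Its elements contain the origin and have uniformly bounded diameter, so $\cK$ is compact by Blaschke's selection theorem. The constraints are linear, so $\cK$ and its metric balls are convex. In particular, $\cK$ is simply connected and locally path connected.

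The closure of a shape has exactly one translated and dilated copy in $\cK$, which depends continuously on the shape. We call $K\in\cK$ \emph{flat} if its interior is empty, and then set $X(K)=Y(K)=+\infty$. Otherwise we evaluate $X$ and $Y$ on the interior of $K$. Thus $\cD$ is the set of finite values of $(X,Y)$ on $\cK$.

\begin{lemma}\label{cont}
The maps $X,Y:\cK\to(0,+\infty]$ are continuous, and the flat sets form a connected subset of $\cK$.
\end{lemma}

\begin{proof}
Let $K_n\to K$. If $K$ is not flat, then $(1-\e_n)K\subset K_n\subset(1+\e_n)K$ with $\e_n\to0$, the dilations being centered at an interior point. Continuity follows from the monotonicity and homogeneity of $\lambda_1$, $T$ and the volume.

Next, consider a set in $\cK$ with diameter $d\ge2$ and minimal width $\delta>0$. It lies in a slab of width $\delta$, so $\lambda_1\ge\pi^2/\delta^2$. It also contains a simplex of volume at least $d(\delta/2)^{N-1}/N!$: start from a diameter, and take each new vertex at distance at least $\delta/2$ from the affine hull of the previous ones. Hence $Y\ge X\ge c_N\delta^{-2/N}$ with $c_N>0$, which gives continuity at the flat sets.

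Finally, every flat set can be rotated continuously into the convex family of flat sets $\{K\in\cK: h_K(e_N)+h_K(-e_N)=0\}$.
\end{proof}

\subsection{Two local deformations}

The first deformation slides parallel chords and lowers both functionals.

\begin{lemma}\label{down}
If a shape $\Omega$ is not a ball, there are shapes $\Omega_t$, $0<t<1$, tending to $\Omega$ as $t\to0$, with $X(\Omega_t)<X(\Omega)$ and $Y(\Omega_t)<Y(\Omega)$.
\end{lemma}

\begin{proof}
A shape with a hyperplane of symmetry in every direction is invariant under all reflections fixing its barycenter, so it is a ball. We may therefore write
\[
\Omega=\{(z,\zeta)\in\omega\times\R: -A(z)<\zeta<B(z)\}
\]
with $A,B$ bounded and concave, and $A-B$ not constant. For any pair of functions $(a,b)$ set $a_t:=(1-t)a+tb$ and $b_t:=(1-t)b+ta$, so that $a_t+b_t=a+b$. The shapes $\Omega_t:=\{-A_t<\zeta<B_t\}$ have volume $|\Omega|$ and tend to $\Omega$.

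Let $u$ be $\varphi_\Omega$ or $w_\Omega$. On each vertical chord, $\log u$ is concave by \eqref{logc}, is analytic, and tends to $-\infty$ at both ends. So it has exactly one critical point there. Hence, for $(z,s)$ in the open convex set
\[
U:=\{(z,s)\in\omega\times\R: s<\textstyle\max_\zeta\log u(z,\zeta)\},
\]
the equation $\log u(z,\zeta)=s$ has exactly two solutions $-a(z,s)<b(z,s)$. The functions $a,b$ are concave by \eqref{logc}, and smooth with $\partial_sa,\partial_sb<0$ by the implicit function theorem. They tend to $A,B$ as $s\to-\infty$. Define $u_t$ on $\Omega_t$ by
\[
\{u_t>e^s\}=\{(z,\zeta):(z,s)\in U,\ -a_t(z,s)<\zeta<b_t(z,s)\}.
\]
Then $u_t$ is equimeasurable with $u_0=u$, and it is log-concave, hence locally Lipschitz. The sets above are relatively compact in $\Omega_t$, because this holds for $t=0$. So $u_t\in H^1_0(\Omega_t)$ as soon as its Dirichlet integral is finite. Changing variable from $\zeta$ to $s$ on the two monotone branches gives
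\[
\int_{\Omega_t}|\nabla u_t|^2=\int_U e^{2s}\big[F(\nabla a_t)+F(\nabla b_t)\big]\,dz\,ds,
\qquad F(p,\sigma):=\frac{1+|p|^2}{|\sigma|}.
\]
The function $F$ is strictly convex on $\R^{N-1}\times(-\infty,0)$. Moreover $\nabla a\not\equiv\nabla b$, since $A-B$ is not constant. Therefore $\int|\nabla u_t|^2<\int|\nabla u|^2$ for $0<t<1$, and we conclude by testing \eqref{var} with $u_t$.
\end{proof}

The second deformation stretches along a coordinate axis. At least one axis raises $X$.

\begin{lemma}\label{up}
Let $0<t<1$, and let $S_k$ be the linear map that multiplies the $k$-th coordinate by $t$ and fixes the others. For every shape $\Omega$,
\[
\frac1N\sum_{k=1}^N X(S_k^{-1}\Omega)>X(\Omega).
\]
\end{lemma}

\begin{proof}
We have $\frac1N\sum S_k=\alpha I$ and $\frac1N\sum S_k^2=\beta I$, where $\alpha=(N-1+t)/N$ and $\beta=(N-1+t^2)/N$. Put $\Omega_k:=S_k^{-1}\Omega$, and let $\Omega'$ be a dilate of $\Omega$ containing $\overline\Omega$. The functions $\psi_k:=\log\varphi_{\Omega_k}$ and $\psi:=\log\varphi_{\Omega'}$ satisfy
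\begin{equation}\label{riccati}
\Delta\psi_k+|\nabla\psi_k|^2=-\lambda_1(\Omega_k),\qquad \Delta\psi+|\nabla\psi|^2=-\lambda_1(\Omega').
\end{equation}
On $\Omega_1\times\dots\times\Omega_N$ consider
\[
\Psi(p_1,\dots,p_N):=\frac1N\sum_k\psi_k(p_k)-\frac{\alpha^2}{\beta}\,\psi(p),\qquad p:=\frac1N\sum_kS_kp_k.
\]
By convexity $p$ lies in $\Omega$, where $\psi$ is bounded. So $\Psi\to-\infty$ at the boundary, and $\Psi$ has an interior maximum. At that point $\nabla\psi_k(p_k)=(\alpha^2/\beta)S_k\nabla\psi(p)$, and the Laplacian of $v\mapsto\Psi(p_1+v,\dots,p_N+v)$ at $v=0$ is nonpositive. These two facts give
\[
\frac1N\sum_k|\nabla\psi_k(p_k)|^2=\frac{\alpha^4}{\beta}|\nabla\psi(p)|^2,\qquad
\frac1N\sum_k\Delta\psi_k(p_k)\le\frac{\alpha^4}{\beta}\Delta\psi(p).
\]
Add them, use \eqref{riccati}, and let $\Omega'$ shrink to $\Omega$. Since $|\Omega_k|=|\Omega|/t$, we obtain
\[
\frac1N\sum_kX(\Omega_k)\ge G(t)X(\Omega),\qquad G(t):=\frac{\alpha^4}{\beta\,t^{2/N}}.
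\]
Finally $G(t)>G(1)=1$, because on $(0,1)$
\[
(\log G)'=\frac2N\Big(\frac2\alpha-\frac t\beta-\frac1t\Big)=-\frac{2(N-1)(1-t)^2(N-1-t)}{N^3\,t\,\alpha\beta}<0.\qedhere
\]
\end{proof}

Letting $t\to0$ in Lemma \ref{down} and $t\to1$ in Lemma \ref{up}, we obtain all that will be used of them.

\begin{corollary}\label{local}
Let $K\in\cK$ not be flat. Every neighborhood of $K$ contains a set with larger $X$. Unless $K$ is the ball, it also contains a set with smaller $X$ and smaller $Y$.
\end{corollary}

\subsection{Nearly circular shapes in dimension 2}

For $N=2$ we have $x_0=\pi j^2$ and $y_0=8\pi$. The following expansions are proved in the Appendix.

\begin{proposition}\label{expansion}
Fix an integer $m\ge2$ and let $\kappa_m:=1+jJ_m'(j)/J_m(j)$. For small $\e>0$ there are planar shapes $\Omega_\e$ with
\[
X(\Omega_\e)=x_0\big(1+\kappa_m\e^2+O(\e^3)\big),\qquad
Y(\Omega_\e)=y_0\big(1+2(m-1)\e^2+O(\e^3)\big).
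\]
Moreover $\kappa_2=(j^2-2)/2>0$, and $\kappa_m/m\to1$ as $m\to\infty$.
\end{proposition}

\section{The diagram $\cD$}\label{sec-D}

\subsection{The two boundary functions}

By Lemma \ref{cont} and the connectedness of $\cK$, the level set $\{X=x\}$ is compact and nonempty for each finite $x\ge x_0$. So $L^\pm(x)$ are finite and attained. By \eqref{classical},
\begin{equation}\label{bounds}
\max\{x,y_0\}\le L^-(x)\le L^+(x)\le y_0(x/x_0)^q.
\end{equation}

\begin{proposition}\label{Lpm}
The functions $L^\pm$ are continuous, and $L^-$ is strictly increasing.
\end{proposition}

\begin{proof}
Let $x_n\to x$ in $[x_0,+\infty)$. The compactness of $\cK$ gives $\limsup L^+(x_n)\le L^+(x)$. Let $K$ attain $L^+(x)$, and let $\mathcal U$ be a metric ball of $\cK$ centered at $K$. The set $X(\mathcal U)$ is an interval. By Corollary \ref{local} it contains values above $x$, and also values below $x$ if $x>x_0$. So it contains $x_n$ for large $n$, and $\liminf L^+(x_n)\ge\inf_{\mathcal U}Y$. Shrinking $\mathcal U$ gives $\liminf L^+(x_n)\ge L^+(x)$. The argument for $L^-$ is symmetric.

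If $x_0\le x_1<x_2$, Corollary \ref{local} shows that every minimizer of $Y$ on the compact set $\{x_1\le X\le x_2\}$ has $X=x_1$. Hence $L^-(x_1)<L^-(x_2)$.
\end{proof}

\subsection{Slopes at the vertex}

\begin{proof}[Proof of Theorem \ref{thmD}, statement 3]
By \eqref{bounds}, $\gamma^-\ge0$ and $\gamma^+\le2y_0/x_0=16/j^2$. Whenever $\kappa_m>0$, Proposition \ref{expansion} gives
\[
\gamma^-\le\lim_{\e\to0}\frac{Y(\Omega_\e)-y_0}{X(\Omega_\e)-x_0}=\frac{16}{j^2}\cdot\frac{m-1}{\kappa_m}\le\gamma^+.
\]
Take $m=2$ in the first inequality and let $m\to\infty$ in the second.
\end{proof}

\subsection{Topology}

\begin{lemma}\label{connected}
For finite $x>x_0$, the subsets $\{X\ge x\}$ and $\{X\le x\}$ of $\cK$ are connected.
\end{lemma}

\begin{proof}
Let $C$ be a connected component of $\{X>x\}$. It is open, because $\cK$ is locally connected. A maximizer of $X$ on the compact set $\overline C$ belongs to $\overline C\cap\{X>x\}=C$. It is thus a local maximizer in $\cK$, and it is flat by Corollary \ref{local}. So every component of $\{X>x\}$ meets the connected family of flat sets, and there is only one component.

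In the same way, every component of $\{X<x\}$ contains a local minimizer, which must be the ball. So $\{X<x\}$ is connected too. By Corollary \ref{local}, the closures of these two sets are $\{X\ge x\}$ and $\{X\le x\}$.
\end{proof}

\begin{proposition}\label{noholes}
If $L^-(x)<y<L^+(x)$, then $(x,y)\in\cD$.
\end{proposition}

\begin{proof}
Note that $x>x_0$ by \eqref{bounds}. If $(x,y)\notin\cD$, the continuous function
\[
Z:=\Big(\frac1x-\frac1X\Big)+i\Big(\frac1y-\frac1Y\Big)
\]
has no zero in $\cK$. Since $\cK$ is convex, $Z$ has a continuous argument $\vartheta:\cK\to\R$. Let $K^\pm$ attain $L^\pm(x)$, so that $\vartheta(K^\pm)\equiv\pm\pi/2$ modulo $2\pi$.

On the connected set $\{X\ge x\}$ we have $\cos\vartheta\ge0$. There $\vartheta$ stays in a single interval $[-\pi/2,\pi/2]+2k\pi$, and so $\vartheta(K^+)-\vartheta(K^-)=\pi$. On the connected set $\{X\le x\}$ it stays in a single interval $[\pi/2,3\pi/2]+2l\pi$, and so $\vartheta(K^+)-\vartheta(K^-)=-\pi$. This is a contradiction.
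\end{proof}

\begin{proof}[End of the proof of Theorem \ref{thmD}]
Propositions \ref{Lpm} and \ref{noholes} give \eqref{region} with $L^\pm$ continuous. By \eqref{bounds}, both graphs start at $\V$ and $L^\pm\to+\infty$. Such a region is closed, and its boundary is the union of the two graphs. It deformation retracts vertically onto the lower graph, so it is arcwise and simply connected. Every point outside it can be joined to the half-plane $\{x<x_0\}$ by moving vertically away from $\cD$ and then to the left. Hence the complement is connected.
\end{proof}

\section{The diagram $\cE$}\label{sec-E}

\begin{proof}[Proof of Theorem \ref{thmE}]
For every shape,
\[
(\lambda_1(\Omega),T(\Omega)^{-1})=(\tau X(\Omega),\tau^qY(\Omega)),\qquad \tau:=|\Omega|^{-2/N}.
\]
Statement 3 follows, since $X\ge x_0$ and $Y\ge y_0$.

The constraint $|\Omega|\le1$ means $\tau\ge1$. So the vertical section of $\cE$ at $x\ge x_0$ is the image of the compact connected set $\{X\le x\}$ under $x^qY/X^q$, and it is a compact interval. By \eqref{classical} its upper endpoint is $y_0(x/x_0)^q$, attained by the ball. Its lower endpoint is
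\begin{equation}\label{hatL}
\widehat L(x):=\min_{x_0\le\xi\le x}(x/\xi)^qL^-(\xi).
\end{equation}
This proves \eqref{regionE}, and $\widehat L$ is continuous because $L^-$ is.

Let $x_0\le x_1<x_2$, and let $\xi$ attain $\widehat L(x_2)$. If $\xi\le x_1$, then $\widehat L(x_1)\le(x_1/\xi)^qL^-(\xi)<\widehat L(x_2)$. If $\xi>x_1$, then $\widehat L(x_1)\le L^-(x_1)<L^-(\xi)\le\widehat L(x_2)$. So $\widehat L$ is strictly increasing. For $x>x_0$, \eqref{bounds} and the equality case of the Kohler-Jobin inequality give
\[
x\le\widehat L(x)\le L^-(x)<y_0(x/x_0)^q.
\]
Statements 1 and 2 now follow as they did for $\cD$. The horizontal sections are intervals because both boundary functions increase.

Finally let $N=2$. The upper boundary has slope $qy_0/x_0=\gamma^+$ at $\V$. The minimal slope of $\cE$ is at most $\gamma^-$, since $\widehat L\le L^-$. Conversely, fix $\gamma<\gamma^-\le qy_0/x_0$. If $x$ is close to $x_0$ and $x_0\le\xi\le x$, then $L^-(\xi)\ge y_0+\gamma(\xi-x_0)$ and $qy_0/\xi\ge\gamma$. Bernoulli's inequality gives
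\[
(x/\xi)^qL^-(\xi)\ge L^-(\xi)+\frac{qy_0}{\xi}(x-\xi)\ge y_0+\gamma(x-x_0).
\]
By \eqref{hatL} the minimal slope of $\cE$ is at least $\gamma$, and statement 4 follows.
\end{proof}

\section{Open problems}\label{sec-open}

Our argument does not identify the shapes attaining $L^\pm$, and it does not decide whether the upper bound for $\gamma^-$ is an equality. Both questions are raised in \cite{LZ}. It also does not show that $L^+$ is increasing; for this it would suffice to know that $Y$, like $X$, has no local maximizer among shapes.

\section{Appendix}

\begin{proof}[Proof of Proposition \ref{expansion}]
The first positive zero of $J_m$ exceeds $j$, so $J_m(j)>0$. Use polar coordinates, write $c:=\cos m\theta$ and $\kappa:=\kappa_m$, and set
\[
u:=f(r)+\e g(r)c,\qquad f(r):=\frac{J_0(jr)}{jJ_1(j)},\qquad g(r):=\frac{J_m(jr)}{J_m(j)}.
\]
Then $-\Delta u=j^2u$ in $\R^2$. Using $J_0'=-J_1$ and Bessel's equation,
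\[
f(1)=0,\quad f'(1)=-1,\quad f''(1)=1,\quad g(1)=1,\quad g'(1)=\kappa-1.
\]
By the implicit function theorem, for small $\e$ the function $u$ vanishes on a curve $r=\rho=1+\eta(\theta,\e)$, with $\eta$ smooth and $\eta(\cdot,0)=0$, and is positive in $\Omega_\e:=\{r<\rho\}$. Hence $\lambda_1(\Omega_\e)=j^2$ exactly. The curve is $C^2$-close to the unit circle, so $\Omega_\e$ is convex.

The equation $u=0$ reads $-\eta+\eta^2/2+\e c+\e(\kappa-1)\eta c=O(\e^3)$. It gives $\eta=\e c+(\kappa-\frac12)\e^2c^2+O(\e^3)$, and so
\[
\rho^2=1+2\e c+2\kappa\e^2c^2+O(\e^3),\qquad
|\Omega_\e|=\frac12\int_0^{2\pi}\rho^2\,d\theta=\pi\big(1+\kappa\e^2+O(\e^3)\big).
\]
This is the expansion of $X=j^2|\Omega_\e|$.

For the torsion, consider the polynomial
\[
v:=\frac{1-r^2}{4}+\frac\e2\,r^m\cos m\theta-\frac{\e^2}{4}(m-\kappa)\big(1+r^{2m}\cos2m\theta\big),
\]
which satisfies $-\Delta v=1$. On $\partial\Omega_\e$ its three terms equal, up to $O(\e^3)$,
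\[
-\tfrac12\e c-\tfrac12\kappa\e^2c^2,\qquad \tfrac12\e c+\tfrac12m\e^2c^2,\qquad -\tfrac12(m-\kappa)\e^2c^2.
\]
These add up to zero, so $w_{\Omega_\e}=v+O(\e^3)$ uniformly in $\Omega_\e$ by the maximum principle. Integrating,
\begin{align*}
T(\Omega_\e)&=\int_0^{2\pi}\Big(\frac{1-(\rho^2-1)^2}{16}+\frac{\e c\,\rho^{m+2}}{2(m+2)}\Big)d\theta-\frac{\pi\e^2}{4}(m-\kappa)+O(\e^3)\\
&=\frac\pi8\big(1+2(1+\kappa-m)\e^2+O(\e^3)\big).
\end{align*}
Therefore $Y=|\Omega_\e|^2/T(\Omega_\e)=8\pi\big(1+2(m-1)\e^2+O(\e^3)\big)$.

Since $J_0(j)=0$, the Bessel recurrences give $jJ_2(j)=2J_1(j)$ and $jJ_2'(j)=jJ_1(j)-2J_2(j)$. Hence $\kappa_2=j^2/2-1$. The power series of $J_m$ shows that $m!\,(2/s)^mJ_m(s)\to1$ locally uniformly in $s\in\mathbb C$ as $m\to\infty$. Taking logarithmic derivatives at $s=j$ gives $\kappa_m=m+1+o(1)$.
\end{proof}

\end{document}
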